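# On the NP-Hardness of Projection Pursuit with Robust Indices and with the Small-Bandwidth Entropy Index

Claude

*Autonomous unpublished manuscript*

**Abstract**

Accurate FFT-based procedures for evaluating the entropy index of projection pursuit have been given by Natarajan ([15]). This leaves open whether any efficient search can be relied upon to find an interesting projection when one exists. In this paper, we prove two negative answers for worst-case data of growing dimension.

First, for any fixed law, projection dimension and tolerance, it is NP-hard to distinguish data having a projection close to that law from data whose projections are all close to Gaussian laws. Closeness is in distribution, so a small fraction of outliers is ignored, and the Gaussian law may depend on the projection. Consequently, no affine-invariant, weakly continuous index admits a nontrivial polynomial-time guarantee unless P = NP. This includes the trimmed entropy index at any fixed bandwidth.

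Second, we treat the untrimmed entropy index on whitened data with bandwidth $N^{-\beta}$, $0<\beta<1$. Deciding whether its optimum lies at the very top or the very bottom of its range is NP-hard under randomized reductions. The proof uses the aliasing error of binning on a randomly shifted grid. The untrimmed index at a fixed bandwidth is not covered.

## 1 Introduction

Projection pursuit looks for low-dimensional views in which multivariate data are far from Gaussian (Friedman and Tukey [10], Huber [12]). It requires an index that scores each view, and a search that optimizes the index. For the entropy index of Jones and Sibson ([13]), Natarajan ([15]) observed that discretization errors can make the search stagnate, and reduced them by using higher-order finite elements. Our interest is in the difficulty that remains when the index is evaluated exactly.

A data set is a list $U_1,\dots,U_N\in\mathbb Q^P$, and $U$ denotes a uniformly chosen member of it. For a direction $\alpha$, let $X_i$ be the values $\langle\alpha,U_i\rangle$ standardized to sample mean zero and variance one. This is equivalent to whitening the data. With $\varphi$ the standard Gaussian density and $h$ the bandwidth, the entropy index is

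$$S(\alpha)=-\int g_N(x,\alpha)\log g_N(x,\alpha)\,dx,\qquad g_N(x,\alpha)=\frac1{Nh}\sum_{i=1}^N\varphi\Big(\frac{x-X_i}{h}\Big).\tag{1}$$

Small values indicate structure. Writing $S_{max}=\frac12\log(2\pi e)$, we always have

$$S_{max}-\log(1/h)\le S(\alpha)\le S_{max}+\tfrac12\log(1+h^2).\tag{2}$$

A very modest requirement on a search is the following. If some view shows two tight, well-separated clusters, then the search should return a view that is at least slightly non-Gaussian in shape. We show that no polynomial-time algorithm meets this requirement unless P = NP. The two clusters can be replaced by any fixed law, in any fixed number of dimensions (Theorem 3.3).

Shape is measured here by probabilities and not by moments, so this result applies to indices that are insensitive to a small fraction of outliers. The index (1) is sensitive to outliers through the sample variance. We treat it by a second, randomized reduction, for bandwidths $h=N^{-\beta}$ such as the usual $N^{-1/5}$ (Theorem 4.6).

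Earlier lower bounds are of two kinds. The first kind concerns a non-Gaussian direction hidden in Gaussian noise. Diakonikolas, Kane and Stewart ([9]) proved lower bounds for statistical query algorithms. Bruna, Regev, Song and Tang ([8]) showed that a hidden comb-like marginal is hard to detect under cryptographic assumptions on lattices.

The second kind concerns particular moment indices on worst-case data. Barak et al. ([2]) treated the fourth moment, with constant gaps under the exponential time hypothesis. Briët, Regev and Saket ([7]) proved the optimal NP-hardness factor $\sqrt{\pi/2}$ for maximizing the ratio of the $L_1$ and $L_2$ norms of a projection. Bhattiprolu ([4]) has recently proved inapproximability for minimizing this ratio. We know of no published NP-hardness result whose negative instances have nearly Gaussian projections in every direction.

Our first reduction builds on the method by which Bhaskara and Vijayaraghavan ([3]) and Bhattiprolu et al. ([5]) show that matrix norms are hard to approximate. In particular, we take from them the use of tensor powers, and of Euclidean and stable embeddings into $L_p$. The additional observation is that a stable embedding fixes the entire law of every projection up to scale, and that this law is almost Gaussian when $p$ is slightly below 2. We use it as a noise which covers a signal in all directions, except those that encode satisfying assignments.

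Our second reduction produces a comb, as in [8]. It starts from the sparse vector problem of Bhattiprolu, Guruswami, Lee and Ren ([6]).

## 2 Construction and Computational Details

We write $|x|$ for the Euclidean norm, $\|X\|_p=(E|X|^p)^{1/p}$, and $\Gamma$ for a standard Gaussian variable. The Kolmogorov distance is $d_K(X,Y)=\sup_x|\Pr(X\le x)-\Pr(Y\le x)|$. If $Y$ has a density bounded by 1 and $\Pr(|X'|>b)\le b$, then

$$d_K(X+X',Y)\le d_K(X,Y)+2b,\tag{3}$$

whatever the dependence between $X$ and $X'$.

A random vector is called *explicit* if it is uniform on a list of rational vectors that can be written down in polynomial time. Sums, concatenations and tensor products formed from a fixed number of independent explicit vectors are explicit. All constants below are independent of the input formula.

The starting point is the following result of [7], in the form given in [5, Theorem 3.1].

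**Lemma 2.1** *For each $1<p<2$ there are a constant $\theta<1$ and a polynomial-time map from 3-CNF formulas to rational $n\times n$ matrices $M$ with the following properties. If the formula is satisfiable, then $Mx=x$ for some $x\in\{\pm1\}^n$. Otherwise,*

$$\Big(\frac1n\sum_{i=1}^n|(Mx)_i|^p\Big)^{1/p}\le\theta\,\frac{|x|}{\sqrt n}\quad\text{for all }x\in\mathbb R^n.$$

Let $\xi$ be a uniformly chosen row of $M$, multiplied by an independent random sign. Fix a rational $\lambda\in(\theta,1)$ and a number $\kappa>1$ with $\lambda\kappa<1$.

**Lemma 2.2** *There is an explicit centered vector $\zeta\in\mathbb Q^n$, whose covariance is a positive multiple of the identity, such that for all $x$,*

$$\frac{|x|}{\sqrt n}\le\|\langle\zeta,x\rangle\|_p\le\kappa\frac{|x|}{\sqrt n},\qquad\|\langle\zeta,x\rangle\|_2\le2\|\langle\zeta,x\rangle\|_p.\tag{4}$$

*Proof.* There is an explicit vector of $n$ four-wise independent uniform signs (Alon, Babai and Itai [1]). Its inner product with any unit vector has mean zero, variance one, and fourth moment at most 3.

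Add $q$ independent copies of this vector and divide by $\sqrt q$. By the Berry–Esseen theorem, the inner products converge in law to $\Gamma$ as $q\to\infty$, uniformly in $n$ and in the unit vector. Their second moments equal one, so their $L_p$ norms converge uniformly to $\|\Gamma\|_p>1/2$. Fix a large $q$, and let $\zeta$ be a suitable rational multiple of the sum. ∎

Inequalities of this kind pass to tensor products by a standard argument.

**Lemma 2.3** *Let $1\le p\le q$, and let random vectors $a,b$ satisfy $\|\langle a,x\rangle\|_q\le c\|\langle b,x\rangle\|_p$ for all $x\in\mathbb R^n$. Then, for independent copies and every $f\in(\mathbb R^n)^{\otimes t}$,*

$$\|\langle a_1\otimes\cdots\otimes a_t,f\rangle\|_q\le c^t\,\|\langle b_1\otimes\cdots\otimes b_t,f\rangle\|_p.$$

*Proof.* Put $F=\langle a_1\otimes b_2\otimes\cdots\otimes b_t,f\rangle$. Condition on $a_1$ and use induction on $t$. The left side is then at most

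$$c^{t-1}\big\|\,\|F\|_{L_p(b_2,\dots,b_t)}\big\|_{L_q(a_1)}\le c^{t-1}\big\|\,\|F\|_{L_q(a_1)}\big\|_{L_p(b_2,\dots,b_t)},$$

by Minkowski's integral inequality. Now apply the hypothesis to the inner norm. ∎

Let $Y_p$ be the symmetric stable variable with characteristic function $e^{-|u|^p}$. Its density is bounded by 1, and $d_K(Y_p,\sqrt2\,\Gamma)\to0$ as $p\to2$.

**Lemma 2.4** *Given $1<p<2$, $C\ge1$ and $\eta>0$, there are an integer $R$ and a variable $\omega$, uniform on a finite list of rationals, with the following property. If $\|X\|_p=1$ and $\|X\|_2\le C$, then mutually independent copies satisfy*

$$d_K\Big(\sum_{j=1}^R\omega_jX_j,\;Y_p\Big)\le\eta.$$

*Proof.* First use $\omega^*=R^{-1/p}Y_p$ in place of $\omega$. For $a\ge0$ we have $0\le e^{-a}-1+a\le a^{2/p}$. The characteristic function of the sum is therefore

$$\big(Ee^{-|uX|^p/R}\big)^R=\Big(1-\frac{|u|^p}{R}+O(C^2u^2R^{-2/p})\Big)^R.$$

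As $R\to\infty$, this tends to $e^{-|u|^p}$ along any sequence of admissible variables $X$. The limit law is continuous, so some $R$ makes the distance at most $\eta/2$ for all admissible $X$.

Fix this $R$. For any $\tau\in(0,1)$, there is a variable $\omega$ of the required form, coupled to $\omega^*$ so that $\Pr(|\omega-\omega^*|>\tau)\le\tau$. Since $E|X|\le1$, the two sums differ by more than $\sqrt\tau$ with probability at most $R\tau+R\sqrt\tau$. Take $\tau$ small and apply (3). ∎

Given an integer $m\ge1$ and $0<\eta<1/2$, put $D=2^m-1$. The data set is produced by the following procedure.

1. Choose $p\in(1,2)$ with $d_K(Y_p,\sqrt2\,\Gamma)\le\eta$, and form $\xi$ and $\zeta$ as above.

2. Choose $t$ so that
$$D^2(\theta/\lambda)^t\le\eta^2,\qquad(\lambda\kappa)^t\le\eta^2.\tag{5}$$

3. Take independent copies $\xi_{a,j}$ and $\zeta_{a,j}$ for $a\le m$ and $j\le t$. For each nonempty $J\subseteq\{1,\dots,m\}$, put
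$$\Xi_J=\bigotimes_{a\in J}\bigotimes_{j\le t}\xi_{a,j},\qquad Z_J=\lambda^{t|J|}\bigotimes_{a\in J}\bigotimes_{j\le t}\zeta_{a,j}.$$

4. Let $\mathbb R^P=\bigoplus_J(\mathbb R^n)^{\otimes t|J|}$, and define the signal $\Xi=(\Xi_J)_J$. Let $Z$ have the entry $Z_J$ in one block $J$, chosen uniformly and independently, and zeros in the other blocks.

5. Take $R$ and $\omega$ from Lemma 2.4 with $C=2^{mt}D$. With independent copies $Z^{(j)}$ of $Z$ and $\omega_j$ of $\omega$, output the list defining
$$U=\Xi+\Omega,\qquad\Omega=\sum_{j=1}^R\omega_jZ^{(j)}.\tag{6}$$

Since $m$, $t$ and $R$ are constants, $U$ is explicit. The procedure is deterministic and takes polynomial time.

## 3 Analysis of the Projections

The scale of the noise $\Omega$ in a direction $f=(f_J)_J$ is described by

$$B(f)=\|\langle Z,f\rangle\|_p=\Big(\frac1D\sum_J\|\langle Z_J,f_J\rangle\|_p^p\Big)^{1/p}.$$

This is a norm, because each $Z_J$ has a nonsingular covariance. We have

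$$\|\langle Z_J,f_J\rangle\|_p\le DB(f)\quad\text{for every }J.\tag{7}$$

Lemma 2.3 with $a=b=\zeta$ and $q=2$, together with (4) and (7), gives $\|\langle Z,f\rangle\|_2\le2^{mt}DB(f)$. Thus Lemma 2.4 applies to $\langle Z,f\rangle/B(f)$, and for every input formula,

$$d_K\big(\langle\Omega,f\rangle/B(f),\;\sqrt2\,\Gamma\big)\le2\eta\quad\text{for all }f\ne0.\tag{8}$$

It remains to compare the signal with this scale.

**Lemma 3.1** *If the formula is unsatisfiable, then*

$$d_K\big(\langle U,f\rangle/B(f),\;\sqrt2\,\Gamma\big)\le4\eta\quad\text{for all }f\ne0.\tag{9}$$

*If it is satisfiable, then there are directions $f^J$ and independent uniform signs $\sigma_1,\dots,\sigma_m$, defined on the same probability space as $U$, such that*

$$\Pr\Big(\Big|\langle U,f^J\rangle-\prod_{a\in J}\sigma_a\Big|>\eta\Big)\le5\eta\quad\text{for every nonempty }J.\tag{10}$$

*Proof.* In the unsatisfiable case, Lemma 2.1 and (4) give $\|\langle\xi,x\rangle\|_p\le\theta\|\langle\zeta,x\rangle\|_p$. By Lemma 2.3 with $q=p$, followed by (7) and (5),

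$$\|\langle\Xi,f\rangle\|_p\le\sum_J(\theta/\lambda)^{t|J|}\,\|\langle Z_J,f_J\rangle\|_p\le\eta^2B(f).$$

By Markov's inequality, $|\langle\Xi,f\rangle|$ exceeds $\eta B(f)$ with probability at most $\eta$. Then (9) follows from (8) and (3).

In the satisfiable case, take $x\in\{\pm1\}^n$ with $Mx=x$, so that $\langle\xi,x\rangle$ is a uniform sign. Put $\sigma_a=\prod_{j\le t}\langle\xi_{a,j},x\rangle$. Let $f^J$ equal $x^{\otimes t|J|}$ in block $J$ and zero elsewhere. Then $\langle\Xi,f^J\rangle=\prod_{a\in J}\sigma_a$.

By independence, (4) and (5),

$$B(f^J)\le\big(\lambda\|\langle\zeta,x\rangle\|_p\big)^{t|J|}\le(\lambda\kappa)^t\le\eta^2.$$

It follows from (8) that

$$\Pr(|\langle\Omega,f^J\rangle|>\eta)\le\Pr(\sqrt2\,|\Gamma|>1/\eta)+4\eta\le2\eta^2+4\eta\le5\eta.\qquad∎$$

The next lemma extends (9) to views in several dimensions.

**Lemma 3.2** *For every $l\ge1$ and $\epsilon>0$, the following holds for all sufficiently small $\eta$. Suppose that a random vector $Y\in\mathbb R^l$ and a norm $b$ satisfy $d_K(\langle a,Y\rangle/b(a),\sqrt2\,\Gamma)\le4\eta$ for all $a\ne0$. Then there is a centered nondegenerate Gaussian vector $G$ with*

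$$|\Pr(Y\in A)-\Pr(G\in A)|\le\epsilon\quad\text{for all convex Borel sets }A.\tag{11}$$

*Proof.* Suppose there are counterexamples $(Y_j,b_j)$ with $\eta_j\to0$. The statement is invariant under invertible linear maps. By John's theorem, we may therefore assume $|a|\le b_j(a)\le\sqrt l\,|a|$.

Along a subsequence, $b_j$ converges to a norm $b$. Then $\langle a,Y_j\rangle$ converges in law to $\sqrt2\,b(a)\Gamma$ for every $a$. Hence the $Y_j$ are tight, and a further subsequence converges to a vector $G$. All nonzero linear forms in $G$ are centered nondegenerate Gaussians, so $G$ is a centered nondegenerate Gaussian vector.

Weak convergence to a law with a density is uniform over convex Borel sets (Ranga Rao [16]). This contradicts the choice of the $Y_j$. ∎

These lemmas combine to give our first main result.

**Theorem 3.3** *Fix $k\ge1$, a probability law $\nu$ on $\mathbb R^k$, and $\epsilon>0$. There is a deterministic polynomial-time map from 3-CNF formulas to data sets with the following properties.*

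1. *If the formula is satisfiable, then there are a $k\times P$ matrix $\Lambda$ of rank $k$ and a vector $c$ such that the law of $\Lambda U+c$ is within Prokhorov distance $\epsilon$ of $\nu$.*
2. *If the formula is unsatisfiable, then for every $l\le k$ and every $l\times P$ matrix $\Lambda$ of rank $l$, the projection $Y=\Lambda U$ satisfies (11) for some centered nondegenerate Gaussian vector $G$.*

*Proof.* Choose $m\ge k$ and a function $v:\{\pm1\}^m\to\mathbb R^k$ whose law under uniform signs is within $\epsilon/3$ of $\nu$. Expand it as

$$v(\sigma)=c+\sum_{J\ne\emptyset}c_J\prod_{a\in J}\sigma_a.$$

Choose $\eta<1/2$ so that $\eta\sum_J|c_J|\le\epsilon/3$, $5D\eta\le\epsilon/3$, and Lemma 3.2 holds for all $l\le k$. Construct $U$ by (6).

In the satisfiable case, put $\Lambda u=\sum_Jc_J\langle u,f^J\rangle$. By (10), we have $|\Lambda U+c-v(\sigma)|\le\epsilon/3$ except with probability $\epsilon/3$. The Prokhorov distance to $\nu$ is thus at most $2\epsilon/3$. An arbitrarily small perturbation of $\Lambda$ makes its rank equal to $k$.

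In the unsatisfiable case, apply (9) and Lemma 3.2 with $b(a)=B(\Lambda^Ta)$. ∎

The covariance of $G$ in the second statement describes the bulk of the projected data. It need not be close to the sample covariance, which is affected by the tails of $\Omega$.

The construction makes no reference to an index, so it applies to all robust indices at once. Let $\mathcal N$ be the standard Gaussian law on $\mathbb R^k$.

**Corollary 3.4** *Let $Q$ be an index that is invariant under invertible affine maps. Suppose that, in the weak topology, $Q$ is defined near $\mathcal N$ and $\nu$ and is continuous at both. For $0<\epsilon<|Q(\nu)-Q(\mathcal N)|/2$, it is NP-hard to distinguish the following cases.*

1. *Some $k$-dimensional projection has index within $\epsilon$ of $Q(\nu)$.*
2. *Every $k$-dimensional projection has index within $\epsilon$ of $Q(\mathcal N)$.*

*Proof.* Apply Theorem 3.3 with a sufficiently small tolerance. The first case follows from continuity at $\nu$. In the second case, apply the linear map that makes $G$ standard. This leaves the index unchanged, and (11) for orthants puts the resulting law in any prescribed weak neighborhood of $\mathcal N$. ∎

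For a weakly continuous index, $\nu$ may be chosen with $Q(\nu)$ as extreme as we please. No polynomial-time approximation can then improve, in the worst case, on reporting the Gaussian value, unless P = NP.

As an example, consider the dip of Hartigan and Hartigan ([11]), which is the Kolmogorov distance to the nearest unimodal law. Take $k=1$, $\epsilon<1/2$, and $\nu$ uniform on $\{\pm1\}$. In the second case of Theorem 3.3, every projection has dip at most $\epsilon$.

In the first case, some shifted projection gives mass at least $1/2-\epsilon$ to each interval $[\pm1-\epsilon,\pm1+\epsilon]$. A unimodal law gives one of these intervals mass at most $\epsilon/(1-\epsilon)$, as is seen by comparing with the gap between them. The dip of this projection is therefore at least $1/4-2\epsilon$.

## 4 Application to the Entropy Index

We shall use the mixture inequality for differential entropy,

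$$H\Big(\sum_j\pi_jg_j\Big)\le\sum_j\pi_jH(g_j)-\sum_j\pi_j\log\pi_j.\tag{12}$$

First, consider a fixed bandwidth $h>0$ and a trimming fraction $0<\tau<1/2$. For a law with quantile function $q$, the trimmed variable is $q$ evaluated at a uniform point of $[\tau,1-\tau]$. When it is not constant, standardize it, add an independent $h\Gamma$, and let $S_\tau$ be the entropy of the sum. This is the index (1), computed after discarding a fraction $\tau$ of each tail.

**Corollary 4.1** *Fix $h>0$ and $0<\tau<1/2$. For all sufficiently small $\epsilon>0$, it is NP-hard to distinguish the following cases.*

1. *Some direction has $S_\tau\le S_{max}-\log(1/h)+\epsilon$, which is within $\epsilon$ of the least possible value.*
2. *Every direction has $|S_\tau-S_\tau(\mathcal N)|\le\epsilon$.*

*Proof.* The index is affine invariant. Under weak convergence, quantile functions converge almost everywhere and stay uniformly bounded on $[\tau,1-\tau]$. If the limiting trimmed variable is not constant, the same is true of the standardized variables. The smoothed densities then converge pointwise between fixed Gaussian envelopes, so their entropies converge.

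Let $\nu$ give mass $\tau+(1-2\tau)\rho/2$ to each of $\pm1$, and the remaining mass to 0. Its trimmed variable has three atoms, of masses $\rho/2$, $1-\rho$ and $\rho/2$. By (12), $S_\tau(\nu)\to S_{max}-\log(1/h)$ as $\rho\to0$. This limit is smaller than $S_\tau(\mathcal N)$ by the strict concavity of entropy. Now apply Corollary 3.4. ∎

We turn to the untrimmed index (1), with $h=N^{-\beta}$ for a fixed $0<\beta<1$. Here we use the following result ([6, Theorem 1.1]).

**Lemma 4.2** *For each constant $\gamma>1$, it is NP-hard under randomized reductions to distinguish the following cases, given a rational subspace $V\subseteq\mathbb R^n$ and an integer $w\ge1$.*

1. *Sparse case: $V$ contains a nonzero $x\in\{0,1\}^n$ with at most $w$ nonzero entries.*
2. *Dense case: every nonzero vector of $V$ has at least $\gamma w$ nonzero entries.*

Given $0<\epsilon<1/2$, set

$$\eta=\epsilon/8,\quad c=\eta\beta,\quad N=n^{\lceil10/c\rceil},\quad\delta=h^\eta=N^{-c},\quad r=\lceil5/c\rceil,$$

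and choose $\gamma$ so that $re^{-\eta\gamma/r}\le\eta$. Note that $\delta\le n^{-10}$. All limits below are as $n\to\infty$, uniformly in $V$ and $w$. Instances of bounded $n$ can be solved by enumerating supports.

Let $b_1,b_2,\dots$ be an integer basis of the vector space $V^\perp$. Each observation is a Gaussian vector, binned on a grid of spacing $\delta$ with a random origin.

1. Form a set $I\subseteq\{1,\dots,n\}$ by including each index independently with probability $\eta/w$.
2. With independent coefficients uniform on $[0,1]$, put $T=\sum_j\vartheta_jb_j+\sum_{l\in I}\vartheta'_le_l$.
3. Draw an independent standard Gaussian vector $G\in\mathbb R^n$, and let $U$ be the point of $\delta(\mathbb Z^n+T)$ nearest to $G$.

For the rest of this section, $U$ denotes this random vector, and the data $U_1,\dots,U_N$ are independent copies of it. Let $W$ be independent and uniform on $[-\frac12,\frac12]^n$, and put

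$$\psi(z)=Ee^{i\langle z,G+\delta W\rangle}=e^{-|z|^2/2}\prod_{l=1}^n\frac{\sin(\delta z_l/2)}{\delta z_l/2}.$$

The last factors are the bias factors of piecewise constant binning in [15]. The subspace $V$ appears only in the aliased terms of the following formula.

**Lemma 4.3** *Let $L_I=\{y\in V\cap\mathbb Z^n:y_l=0\text{ for all }l\in I\}$. Then*

$$E\big(e^{i\langle z,U\rangle}\mid I\big)=\sum_{y\in L_I}\psi(z-2\pi y/\delta).\tag{13}$$

*Proof.* Let $F$ be the density of $G/\delta+W$, which is a Schwartz function. Given $I$ and $T$, the vector $U$ equals $\delta(T+j)$ with probability $F(T+j)$, for $j\in\mathbb Z^n$. By Poisson summation,

$$\sum_{j\in\mathbb Z^n}F(T+j)e^{i\delta\langle z,T+j\rangle}=\sum_{y\in\mathbb Z^n}e^{2\pi i\langle y,T\rangle}\,\psi(z-2\pi y/\delta).$$

The average of $e^{2\pi i\langle y,T\rangle}$ over the uniform coefficients is 1 for $y\in L_I$, and is 0 otherwise. ∎

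For a unit vector $\alpha$, let $g_{\alpha,b}$ be the density of $\langle\alpha,U\rangle+b\Gamma$, with $\Gamma$ independent of $U$.

**Lemma 4.4** *In the dense case, $\|g_{\alpha,b}-\varphi\|_{L_1}\le2\eta+o(1)$, uniformly over unit vectors $\alpha$ and $b\in[h/2,2h]$.*

*Proof.* Call $y\in V\cap\mathbb Z^n$ *resonant* if $|y-a\alpha|\le\sqrt\delta$ for some real $a$ with $|a|\le N^2$. Let $V_\alpha$ be the span of the resonant vectors.

We claim that $\dim V_\alpha\le r$. Otherwise, form a matrix with $r+1$ linearly independent resonant columns. It is within $\sqrt{(r+1)\delta}$ of a matrix of rank at most one, in operator norm. Thus all its singular values except the first are at most $\sqrt{(r+1)\delta}$. The first is at most $\sqrt{r+1}\,(N^2+1)$. Its Gram determinant is a positive integer, so

$$1\le(r+1)^{(r+1)/2}(N^2+1)\,\delta^{r/2}.$$

This fails for large $n$, since $\delta^{r/2}\le N^{-5/2}$.

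Call $I$ *good* if no nonzero vector of $V_\alpha$ vanishes on $I$. We may couple $I$ so that it contains $r$ independent random sets, each with inclusion probability $\eta/(rw)$. Reveal these sets in turn. If a nonzero vector of $V_\alpha$ vanishes on the sets revealed so far, fix one such vector. The next set meets its support, except with probability $e^{-\eta\gamma/r}$, and the dimension of the surviving subspace then decreases. Hence $I$ is good with probability at least $1-re^{-\eta\gamma/r}\ge1-\eta$.

Suppose that $I$ is good, so that no nonzero $y\in L_I$ is resonant. For $|u|\le N^2$, put $z'=\delta u\alpha/(2\pi)$. Each such $y$ has $|y-z'|>\sqrt\delta$, and so

$$|\psi(u\alpha-2\pi y/\delta)|\le e^{-2\pi^2|y-z'|^2/\delta^2}\le e^{-1/\delta}e^{-|y-z'|^2}.$$

The terms with $y\ne0$ in (13), at $z=u\alpha$, therefore contribute at most $3^ne^{-1/\delta}$.

By Fourier inversion, the conditional density of $\langle\alpha,U\rangle+b\Gamma$ differs everywhere from the density of $\langle\alpha,G+\delta W\rangle+b\Gamma$ by at most

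$$N^2\,3^ne^{-1/\delta}+\int_{|u|>N^2}e^{-b^2u^2/2}\,du=o(1).$$

The latter density is $\varphi$ convolved with a centered law of variance $\delta^2/12+b^2$, so it converges uniformly to $\varphi$.

For a probability density $g$ we have $\|g-\varphi\|_{L_1}=2\int(\varphi-g)_+$. Hence uniform convergence to $\varphi$ implies $L_1$ convergence. Averaging over $I$, where the sets that are not good contribute at most $2\eta$, proves the lemma. ∎

To pass to the sample, let $\hat g_{\alpha,b}$ be the kernel estimate with bandwidth $b$ formed from the unstandardized values $\langle\alpha,U_i\rangle$. Let $\bar x_\alpha$ and $s_\alpha$ be the mean and standard deviation of these values.

**Lemma 4.5** *In either case, with probability $1-o(1)$, uniformly over unit vectors $\alpha$ and $b\in[h/2,2h]$,*

$$\bar x_\alpha=o(1),\qquad s_\alpha=1+o(1),\qquad\|\hat g_{\alpha,b}-g_{\alpha,b}\|_{L_1}\le\eta+o(1).$$

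*These estimates persist if each observation is moved by at most $N^{-3}$.*

*Proof.* Since $n^2=o(N)$, Chebyshev's inequality shows that the sample mean and covariance of the underlying Gaussian vectors $G_i$ are within $o(1)$ of zero and the identity, in Euclidean and Frobenius norm. Also $|U_i-G_i|\le\delta\sqrt n=o(1)$. This gives the first two estimates.

For fixed $(\alpha,b)$, the Cauchy–Schwarz inequality and $E\langle\alpha,U\rangle^2=O(1)$ give

$$E\|\hat g_{\alpha,b}-g_{\alpha,b}\|_{L_1}\le\Big(\pi\int(1+x^2)\operatorname{Var}\hat g_{\alpha,b}(x)\,dx\Big)^{1/2}=O\big((Nh)^{-1/2}\big).$$

Changing one observation changes this $L_1$ error by at most $2/N$. By the bounded differences inequality (McDiarmid [14]), the error exceeds its mean by $\eta$ with probability at most $e^{-N\eta^2/2}$.

A single kernel is $O(1/h)$-Lipschitz in $L_1$ as a function of its center and bandwidth. With probability $1-o(1)$ all $|U_i|\le N$, and then both $\hat g_{\alpha,b}$ and $g_{\alpha,b}$ are $O(N^2)$-Lipschitz in $(\alpha,b)$. An $N^{-3}$-net of the parameter set has $N^{O(n)}$ points, and $n\log N=o(N)$. A union bound gives the third estimate. The same Lipschitz bound gives the last assertion. ∎

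This brings us to the second main result. In view of (2), its two cases lie at opposite ends of the range of the index.

**Theorem 4.6** *Fix $0<\beta<1$ and $0<\epsilon<1/2$, and let $h=N^{-\beta}$ in (1). It is NP-hard under randomized reductions to distinguish the following cases, for data with a nonsingular sample covariance.*

1. *Some direction has $S(\alpha)\le-(1-\epsilon)\log(1/h)$.*
2. *Every direction has $\int|g_N(x,\alpha)-\varphi(x)|\,dx\le\epsilon$ and $S(\alpha)\ge-\epsilon\log(1/h)$.*

*Proof.* We reduce from Lemma 4.2 by sampling the $U_i$, using polynomially many bits for each Gaussian and uniform variable. With probability $1-o(1)$, no $G_i$ is close enough to a cell boundary for the truncation to change its bin. The output then consists of rational points within $N^{-3}$ of the $U_i$. Lemma 4.5 applies to these points, and in particular their covariance is nonsingular.

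Consider the dense case. Since

$$g_N(x,\alpha)=s_\alpha\,\hat g_{\alpha,s_\alpha h}(\bar x_\alpha+s_\alpha x),$$

Lemmas 4.4 and 4.5 give $\|g_N-\varphi\|_{L_1}\le3\eta+o(1)\le4\eta$ for every $\alpha$. Where $g_N>1$, we have $\varphi\le g_N/2$. Also $g_N\le1/h$ everywhere. Therefore

$$-S(\alpha)\le\log(1/h)\int_{g_N>1}g_N\le8\eta\log(1/h)=\epsilon\log(1/h).$$

In the sparse case, take $\alpha=x/|x|$. With probability at least $1-\eta$, the set $I$ misses the support of $x$. In that event $\langle x,T\rangle=0$, and so $\langle\alpha,U\rangle\in(\delta/|x|)\mathbb Z$.

With probability $1-o(1)$, this holds for at least $(1-2\eta)N$ observations, and all observations satisfy $|\langle\alpha,U_i\rangle|\le\log N$. Group the former observations by their projected values, and put all the others in one additional group. The number of groups is at most

$$2\sqrt n\,\delta^{-1}\log N+2\le\delta^{-2}.$$

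After rounding and standardization, each group except the additional one has diameter at most $h$. Its kernel estimate has variance at most $2h^2$, and hence entropy at most $\log h+O(1)$.

The additional group has weight $\rho\le2\eta$. If it is nonempty, its kernel estimate has second moment at most $1/\rho+h^2$, so its weighted entropy is at most $O(1)$. By (12),

$$S(\alpha)\le2\log(1/\delta)-(1-2\eta)\log(1/h)+O(1)=-(1-4\eta)\log(1/h)+O(1).$$

For large $n$, this is at most $-(1-\epsilon)\log(1/h)$. ∎

## 5 Summary Remarks

The search in projection pursuit has a worst-case difficulty that accurate evaluation of the index cannot remove. Unless P = NP, a polynomial-time algorithm cannot tell data containing any prescribed picture from data whose views all have a Gaussian shape, up to a small fraction of outliers. This settles the approximability of every affine-invariant, weakly continuous index. Unless NP ⊆ BPP, the untrimmed entropy index with bandwidth $N^{-\beta}$ is also inapproximable over almost its whole range.

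These results require the dimension to grow, and the degrees of the polynomial reductions depend on the tolerance. They do not exclude efficient methods under distributional assumptions on the data.

We have not proved that the Gaussian law in Theorem 3.3 can be taken to have the sample covariance. Such a strengthening would extend Corollary 4.1 to the untrimmed entropy index at a fixed bandwidth, and we leave it open.
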